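# Large deviations for random recurrent neural networks with bounded activation, without noise or moment assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a discrete time network of $N$ neurons on a fixed time interval. The activation function is bounded. It is either continuous or, if the external inputs have atomless laws, a step function. The pairs of reciprocal couplings $(J_{ji},J_{ij})$ are i.i.d. with an arbitrary exchangeable joint law, and the self-couplings are negligible. We prove that the averaged law of the empirical measure satisfies a full large deviations principle as soon as the sum of $N$ such pairs converges in law. No moment and no noise are required. The rate function depends on the couplings only through the limit law $\Lambda$ of this sum. It has a unique zero, so the mean-field limit is reached exponentially fast. We compute it when $\Lambda$ is a product, and, for continuous strictly increasing activations and nonzero initial activities, when $\Lambda$ is Gaussian. The convergence hypothesis is necessary if the conclusion is to hold for all activations and inputs, and distinct laws $\Lambda$ give distinct mean-field theories.

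## 1. Introduction

Mean-field theory replaces a large randomly connected network by one neuron driven by a self-consistent random field. The idea goes back to Amari [1]. Sompolinsky, Crisanti and Sommers [23] used it to describe the onset of chaos in deterministic networks. Geman and Hwang [18] raised the mathematical question of how far the limit depends on the law of the couplings.

Ben Arous and Guionnet introduced large deviations in this subject. They treated Langevin dynamics with Gaussian couplings, first asymmetric [5] and then symmetric [6]; see [10] for neural networks in continuous time. Moynot and Samuelides [21] studied the discrete time network. They proved a large deviations principle for independent Gaussian couplings. For independent couplings with sub-Gaussian tails, they proved exponentially fast convergence to the same limit, but no large deviations principle. Both results need a Gaussian noise of positive variance.

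Later work extended the universality of the limit. For noisy continuous time dynamics with independent couplings, Dembo, Lubetzky and Zeitouni [12] allow exponential tails (see also [17]), and Arnese and Hu [2] give rates under a transportation inequality. Touboul [26] treats nonlinear interactions with sub-Gaussian couplings and conjectures a limit driven by a stable process for heavy tails. For noiseless iterations, the message passing literature gives universal laws of large numbers with a Gaussian field [4, 11], recently under a fourth-moment tail condition [15].

Outside the Gaussian regime, the closest results concern the local structure of random weighted graphs. Large deviations principles are known for sparse graphs [8, 3, 22] and for Hermitian heavy-tailed matrices [9]. On a graph of bounded mean degree the dynamics is a local function, and its large deviations follow by contraction. These descriptions do not see a Gaussian field created by many small couplings.

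Our main result is a full large deviations principle for the network of [21] without its assumptions of sub-Gaussian tails, of noise, and of independence between $J_{ji}$ and $J_{ij}$. The pairs $(J_{ji},J_{ij})$ remain i.i.d., the activation remains bounded and the time interval remains fixed. We only ask that a sum of $N$ pairs converge in law, and we show that this condition is necessary. One theorem thus covers finite variance, stable and diluted couplings and their superpositions, with any degree of symmetry. It also covers binary neurons with atomless thresholds.

Without noise the network has in general no density with respect to a reference law. Without moments the coupling matrix has no useful bound on its operator norm. We show instead that, outside an event of arbitrarily small exponential probability, the matrix is uniformly continuous on the whole cube $[-1,1]^N$ for the metric of convergence in measure. We may then replace the neurons by noisy finite-state neurons with a smooth transition probability that is bounded below. For these, changing the law of the couplings at fixed $\Lambda$ changes the probability of every trajectory by a factor $e^{o(N)}$. Finally, every $\Lambda$ is a limit of compound Poisson laws, for which a counting argument applies.

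Several ideas come from elsewhere. Lindeberg's method was applied to averaged densities in [21, 12]. Comparisons between diluted, Gaussian and more general disorder are known for equilibrium free energies [24, 13]. Our counting argument is a configuration model computation in the spirit of [8]. The Gaussian formula uses Bolthausen's conditioning [7].

Section 2 gives the model and the results. Section 3 proves the large deviations principle and the uniqueness of the minimum. Section 4 computes the rate function in two cases. The appendix discusses the hypotheses and gives examples.

## 2. The model and the main results

Fix $T\ge1$ and let $E=\mathbb R^{T+1}$, with coordinates numbered from $0$ to $T$. The potential of neuron $j\in\{1,\dots,N\}$ evolves by

$$u_j(0)=\xi_j(0),\qquad u_j(t)=\sum_{i=1}^N J_{ji}f(u_i(t-1))+\xi_j(t),\quad 1\le t\le T. \tag{1}$$

The inputs $\xi_j\in E$ are independent of the couplings and are i.i.d. with an arbitrary law $\rho$, possibly a Dirac mass. In [21], $\xi_j(t)$ is, for $t\ge1$, a Gaussian threshold plus a Gaussian white noise. There $f$ is a homeomorphism onto $]0,1[$, so statements about potentials and about activation states are equivalent. We assume:

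**(F)** Either $f$ is bounded and continuous, or $f$ is a step function with finitely many jumps and each one-dimensional marginal of $\rho$ is atomless.

We write $D$ for the set of discontinuities of $f$.

Throughout, the pairs $(J_{ji},J_{ij})_{i<j}$ and the diagonal entries are independent. The pairs have a common law $\nu_N$ on $\mathbb R^2$ which is exchangeable, that is, invariant under swapping the coordinates. The diagonal entries have a common law which tends to $\delta_0$. Our condition on the couplings is:

**(S)** The convolution power $\nu_N^{*N}$ converges weakly to a probability $\Lambda$ on $\mathbb R^2$.

Then $\Lambda$ is exchangeable and infinitely divisible. We denote its marginal by $\lambda$ and write $\int e^{i\theta z}\lambda(dz)=e^{\psi(\theta)}$, with $\psi$ continuous and $\psi(0)=0$. For independent couplings, and for symmetric ones, (S) just says that the row sums converge in law.

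Let $\mathcal M$ be the space of probabilities on $E$. Its weak topology is given by the Wasserstein distance $d$ with cost $\sum_t\min(1,|u_t-u'_t|)$. We study

$$\hat\mu_N=\frac1N\sum_{j=1}^N\delta_{u_j}$$

under the joint law $\mathbb P$ of the couplings and inputs. Relative entropy is denoted by $I(\cdot\,|\,\cdot)$.

**Theorem 2.1.** *Assume (F) and (S). There is a function $H:\mathcal M\to[0,\infty]$ with compact level sets such that, for every Borel set $B$,*

$$-\inf_{B^\circ}H\le\liminf_N\frac1N\log\mathbb P(\hat\mu_N\in B)\le\limsup_N\frac1N\log\mathbb P(\hat\mu_N\in B)\le-\inf_{\overline B}H .$$

*It depends on the couplings only through $\Lambda$.*

**Theorem 2.2.** *Assume (F) and (S). Then $H$ vanishes at a single point $Q=Q_\Lambda$, and for every $\delta>0$,*

$$\limsup_N\frac1N\log\mathbb P\big(d(\hat\mu_N,Q)\ge\delta\big)<0 .$$

*Consequently $\hat\mu_N\to Q$ almost surely, and $(u_1,\dots,u_k)$ converges in law to $Q^{\otimes k}$ for every $k$.*

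We next describe $H$ for asymmetric networks. For $u\in E$, put

$$x(u)=(0,f(u_0),\dots,f(u_{T-1})).$$

For $\mu\in\mathcal M$, let $G^\mu$ be a random vector in $E$ with

$$\mathbb E\,e^{i\theta\cdot G^\mu}=\exp\int\psi(\theta\cdot x(u))\,\mu(du).$$

Such a vector exists when $x$ has a finitely supported law, and then in general by Lévy's continuity theorem. Let $L(\mu)$ be the law of $\xi+G^\mu$, where $\xi\sim\rho$ is independent of $G^\mu$.

**Theorem 2.3.** *Assume (F) and (S) with $\Lambda=\lambda\otimes\lambda$, which is the case if $J_{ji}$ and $J_{ij}$ are independent. Then*

$$H(\mu)=I(\mu\,|\,L(\mu)).$$

*The law $Q$ is the unique fixed point of $L$, and $Q=L^{T+1}(\mu)$ for every $\mu$.*

If $\lambda=\mathcal N(b,\gamma^2)$, then $G^\mu$ is Gaussian with mean $b\int x\,d\mu$ and covariance $\gamma^2\int xx^{\mathsf T}d\mu$. So the rate function and the mean-field equations of [21] hold under Lindeberg's condition alone, and they extend to zero noise.

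When $\Lambda$ is Gaussian, reciprocity adds a quadratic term. We write $|\cdot|$ for the Euclidean norm of a matrix, and set $0/0=0$ and $c/0=\infty$ for $c>0$.

**Theorem 2.4.** *Assume (S) with $\Lambda$ Gaussian, with means $b$, variances $\gamma^2>0$ and correlation $\eta\in[-1,1]$. Let $f$ be bounded, continuous and strictly increasing, with $f(\xi_1(0))\ne0$ almost surely. For $\mu\in\mathcal M$, put*

$$x=(f(u_{t-1}))_{1\le t\le T},\qquad c=\int x\,d\mu,\qquad K=\int xx^{\mathsf T}d\mu .$$

*If $K$ is singular, then $H(\mu)=\infty$. Otherwise*

$$H(\mu)=\inf_\pi\Big\{I\big(\pi\,|\,\rho\otimes\mathcal N(0,K)\big)-\frac{|\Gamma|^2}2+\frac{|\Gamma+\Gamma^{\mathsf T}|^2}{8(1+\eta)}+\frac{|\Gamma-\Gamma^{\mathsf T}|^2}{8(1-\eta)}\Big\},$$

*where $\Gamma=K^{-1/2}\,\mathbb E_\pi[xG^{\mathsf T}]\,K^{-1/2}$. The infimum is over the laws $\pi$ of $(\xi,G)\in E\times\mathbb R^T$ for which the entropy is finite and $u=\xi+(0,bc+\gamma G)$ has law $\mu$.*

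The last result says that the universality classes are exactly the laws $\Lambda$.

**Theorem 2.5.**

*(a) Under (F), the map $\Lambda\mapsto Q_\Lambda$ is weakly continuous on the set of exchangeable infinitely divisible laws.*

*(b) If $\Lambda\ne\Lambda'$, then $Q_\Lambda\ne Q_{\Lambda'}$ for $T=2$, some smooth bounded $f$ and some $\rho$.*

*(c) Do not assume (S). If, for $T=2$, every bounded continuous $f$ and every $\rho$, the measure $\hat\mu_N$ converges in probability to a deterministic element of $\mathcal M$, then (S) holds.*

## 3. The large deviations principle for general couplings

Dividing $f$ by a constant and multiplying the couplings by the same constant leaves (1) unchanged. In this section we therefore suppose $|f|\le1/2$.

### 3.1. Preliminaries

We recall the classical criterion for triangular arrays ([19], Chapter VII, §2). Fix a continuous compactly supported $\tau:\mathbb R^2\to\mathbb R^2$ with $\tau(w)=w$ near $0$. Let $(\beta,\Sigma,\Pi)$ be the corresponding Lévy triplet of $\Lambda$. Under (S), $\nu_N\to\delta_0$ and

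$$N\!\int\!\tau\,d\nu_N\to\beta,\qquad N\!\int\!\tau\tau^{\mathsf T}d\nu_N\to\Sigma+\!\int\!\tau\tau^{\mathsf T}d\Pi,\qquad N\!\int\! r\,d\nu_N\to\!\int\! r\,d\Pi \tag{2}$$

for every bounded continuous $r$ vanishing near $0$. In particular, for every $R>0$,

$$\sup_N N\Big(\big|\mathbb E\,J_{12}1_{|J_{12}|\le R}\big|+\mathbb E\,J_{12}^21_{|J_{12}|\le R}\Big)<\infty,\qquad\lim_{R\to\infty}\limsup_N N\,\mathbb P(|J_{12}|>R)=0. \tag{3}$$

**Lemma 3.1.** *Let $\mathcal G$ be a uniformly bounded family of $C^3$ functions on $\mathbb R^2$ whose derivatives up to order three are uniformly bounded on compact sets. Uniformly in $g\in\mathcal G$,*

$$N\int(g-g(0))\,d\nu_N\to\mathcal A_\Lambda g:=\beta\cdot\nabla g(0)+\tfrac12\operatorname{tr}(\Sigma\nabla^2g(0))+\int\big(g-g(0)-\tau\cdot\nabla g(0)\big)\,d\Pi .$$

*Proof.* Write $g=g(0)+\tau\cdot\nabla g(0)+\frac12\tau^{\mathsf T}\nabla^2g(0)\tau+r_g$. By (2), only $r_g$ needs attention. These functions are equicontinuous and bounded by $C\min(1,|w|^3)$. Their integrals over $\{|w|\le\delta\}$, against $N\nu_N$ or $\Pi$, are $O(\delta)$. Their integrals over $\{|w|\ge R\}$ are uniformly small for large $R$, by (3). After continuous cutoffs of these two regions, Ascoli's theorem and (2) give uniform convergence. □

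For $y\in\mathbb R^N$, define the subadditive quantity

$$\|y\|=\frac1N\sum_j\min(1,|y_j|).$$

The empirical measures of two arrays $u,v\in E^N$ are at distance at most $\sum_t\|u(t)-v(t)\|$.

We call events $\Omega_N$ *$M$-sure* if $\limsup N^{-1}\log\mathbb P(\Omega_N^c)\le-M$. This property is stable under finite intersections. If $N$ independent events each have probability at most $q$, then

$$\mathbb P(\text{at least }\delta N\text{ of them occur})\le2^Nq^{\delta N}. \tag{4}$$

Write $J=J^++J^-+J^0$, where the three matrices contain the entries $J_{ji}$ with $i>j$, $i<j$ and $i=j$ respectively.

**Lemma 3.2.** *For all $\delta,M>0$ there is $\alpha\in\,]0,1]$ such that, $M$-surely, $\|Ay\|\le\delta$ for all $A\in\{J^+,J^-,J^0,J\}$ and all $y\in[-1,1]^N$ with $\|y\|\le\alpha$.*

*Proof.* By subadditivity, and since $\delta$ is arbitrary, it is enough to prove the bound $2\delta$ for $J^+$, $J^-$ and $J^0$. For $J^0$, apply (4) to the events $|J_{jj}|>\delta$.

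Let $A=J^\pm$. Its entries are independent, and each is zero or distributed as $J_{12}$. By (3) and (4), there is $R$ such that, $M$-surely, at most $\delta N$ rows contain an entry of modulus larger than $R$. Replace all such entries by zero and call the result $A'$.

Put $s=(M+\log12)/\delta$. By (3), $\mathbb E\,e^{\pm sA'_{ji}}\le1+C/N$, where $C$ depends on $s$ and $R$. Let $m=\lceil\alpha N\rceil$, and let $Y$ be the set of vectors in $\{-1,0,1\}^N$ with at most $m$ nonzero coordinates. For $\alpha$ small, $N$ large and $y\in Y$,

$$\mathbb E\,e^{s|(A'y)_j|}\le2e^{Cm/N}\le4 .$$

The rows are independent, so

$$\mathbb P\Big(\max_{y\in Y}\sum_j|(A'y)_j|>\delta N\Big)\le3^N4^Ne^{-s\delta N}=e^{-MN}.$$

The function $y\mapsto\sum_j|(A'y)_j|$ is convex, and the convex hull of $Y$ is $\{y\in[-1,1]^N:\sum_i|y_i|\le m\}$. The bound $\delta N$ therefore holds for every $y$ in the statement. The modified rows add at most $\delta$ to $\|Ay\|$. □

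**Lemma 3.3.** *For all $\delta,M>0$ there are $R>0$ and a compact set $C\subset\mathbb R\setminus D$ such that, $M$-surely, for every $t\le T$:*

*(i) for all $x\in[-1,1]^N$, at most $\delta N$ coordinates of $Jx+\xi(t)$ lie outside $[-R,R]$;*

*(ii) at most $\delta N$ coordinates of $u(t)$ lie outside $C$.*

*Moreover, the laws of $\hat\mu_N$ are exponentially tight.*

*Proof.* We may lose a constant factor in $\delta$. Lemma 3.2 with $y=\alpha x$ shows that at most $\delta N$ coordinates of $Jx$ exceed $1/\alpha$ in modulus. Together with (4) for the inputs, this gives (i). If $f$ is continuous, it also gives (ii).

If $f$ is a step function, then $u(t)=Jx+\xi(t)$ for some $x$ in the deterministic set $f(\mathbb R)^N\cup\{0\}$, which has $e^{O(N)}$ elements. Fix such an $x$ and condition on $J$. The events $\operatorname{dist}((Jx)_j+\xi_j(t),D)<r$ are independent. Their probabilities are at most $|D|\sup_z\mathbb P(|\xi_1(t)-z|<r)$, which tends to $0$ with $r$. For small $r$, (4) and a union bound over $x$ give (ii) with

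$$C=\{z:|z|\le R,\ \operatorname{dist}(z,D)\ge r\}.$$

Finally, for each $k\ge1$ there is by (ii) a compact $C_k\subset E$ with $\mathbb P(\hat\mu_N(C_k^c)>1/k)\le e^{-(M+k)N}$ for large $N$. Enlarging $C_k$ makes this true for all $N$. The set $\bigcap_k\{\mu:\mu(C_k^c)\le1/k\}$ is compact, and $\hat\mu_N$ belongs to it $M$-surely. □

Call $v\in E^N$ an *$\alpha$-trajectory* for $(J,\xi)$ if

$$\|v(0)-\xi(0)\|\le\alpha\quad\text{and}\quad\|v(t)-Jf(v(t-1))-\xi(t)\|\le\alpha\quad(1\le t\le T).$$

**Lemma 3.4.** *For all $\delta,M>0$ there is $\alpha>0$ such that, $M$-surely, every $\alpha$-trajectory $v$ satisfies $\sum_t\|v(t)-u(t)\|\le\delta$.*

*Proof.* Start from $\delta_T=\delta/(T+1)$ and work backwards. Given $\delta_t$, Lemma 3.2 provides $\alpha'$ such that $\|Jy\|\le\delta_t/2$ whenever $y\in[-1,1]^N$ and $\|y\|\le\alpha'$. Lemma 3.3 provides a compact set $C$ of continuity points of $f$ containing all but $\alpha'N/3$ coordinates of $u(t-1)$. Choose $r\in\,]0,1[$ such that $|f(z')-f(z)|\le\alpha'/3$ for $z\in C$ and $|z'-z|\le r$. Then

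$$\|f(v(t-1))-f(u(t-1))\|\le\frac{2\alpha'}3+\frac1r\|v(t-1)-u(t-1)\| .$$

Put $\delta_{t-1}=\min(\delta_t,r\alpha'/3)$, and at the end $\alpha=\delta_0/2$. On the intersection of the finitely many $M$-sure events used, induction on $t$ gives $\|v(t)-u(t)\|\le\alpha+\delta_t/2\le\delta_t$. □

### 3.2. A finite-state network

For $\varepsilon\in\,]0,1[$, choose a finite set $\mathcal V_\varepsilon\subset\mathbb R$ and a smooth partition of unity $(\chi_a)_{a\in\mathcal V_\varepsilon}$ of $\mathbb R$, with bounded derivatives, such that $\chi_a(z)=0$ whenever $|z|\le1/\varepsilon$ and $|z-a|>\varepsilon$. Define the Markov kernel

$$k_\varepsilon(z,a)=(1-\varepsilon)\chi_a(z)+\varepsilon/|\mathcal V_\varepsilon| .$$

If $|z|\le1/\varepsilon$, it moves $z$ by more than $\varepsilon$ with probability at most $\varepsilon$.

We allow a different precision at each time, which will be needed in Section 4.1. For $\boldsymbol\varepsilon=(\varepsilon_0,\dots,\varepsilon_T)$, put

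$$|\boldsymbol\varepsilon|=\max_t\varepsilon_t,\qquad\mathcal V=\prod_t\mathcal V_{\varepsilon_t},\qquad k^{\boldsymbol\varepsilon}(z,a)=\prod_tk_{\varepsilon_t}(z_t,a_t).$$

Given $J$, $\xi$ and the past, draw the states $V_j(t)$ independently from $k_{\varepsilon_t}(z_j(t),\cdot)$, where $z(0)=\xi(0)$ and $z(t)=Jf(V(t-1))+\xi(t)$. Let $\hat\mu_N^{\boldsymbol\varepsilon}$ be the empirical measure of $V$. For a bounded Lipschitz function $\Phi$ on $\mathcal M$, set

$$p_N(\Phi)=\frac1N\log\mathbb E\,e^{N\Phi(\hat\mu_N)},\qquad p_N^{\boldsymbol\varepsilon}(\Phi)=\frac1N\log\mathbb E\,e^{N\Phi(\hat\mu_N^{\boldsymbol\varepsilon})}.$$

**Lemma 3.5.** $\displaystyle\lim_{|\boldsymbol\varepsilon|\to0}\limsup_N|p_N(\Phi)-p_N^{\boldsymbol\varepsilon}(\Phi)|=0$.

*Proof.* Fix $\delta>0$ and $M>2\sup|\Phi|$, and take $\alpha$ from Lemma 3.4. For small $|\boldsymbol\varepsilon|$, Lemma 3.3(i) shows that, $M$-surely, at most $\alpha N/3$ coordinates of $z(t)$ exceed $1/\varepsilon_t$ in modulus. By (4), applied conditionally on $J$, $\xi$ and the past, $M$-surely at most $\alpha N/3$ of the others are moved by more than $\varepsilon_t\le\alpha/3$.

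Thus $V$ is $M$-surely an $\alpha$-trajectory, and $d(\hat\mu_N,\hat\mu_N^{\boldsymbol\varepsilon})\le\delta$ holds $M$-surely. By the choice of $M$, the exceptional event is negligible in both expectations. The upper limit is therefore at most $\delta\operatorname{Lip}(\Phi)$. □

Multiplying the transition probabilities and integrating out the inputs gives, for $v\in\mathcal V^N$,

$$\mathbb P(V=v)=\mathbb E\prod_{j=1}^N\kappa(v_j,h_j),\qquad h_j=\sum_iJ_{ji}\,x(v_i),\qquad\kappa(a,h)=\int k^{\boldsymbol\varepsilon}(h+\xi,a)\,\rho(d\xi). \tag{5}$$

For fixed $\boldsymbol\varepsilon$, the function $\kappa$ lies between a positive constant and $1$, and its derivatives in $h$ are bounded.

**Proposition 3.6.** *Let two sequences of couplings satisfy (S) with the same $\Lambda$. For fixed $\boldsymbol\varepsilon$, the corresponding laws satisfy*

$$\max_{v\in\mathcal V^N}\big|\log\mathbb P(V=v)-\log\mathbb P'(V=v)\big|=o(N).$$

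*Proof.* The constants below do not depend on $v$ or $N$. Setting $J_{jj}$ to zero changes the logarithm of the product in (5) by at most $C\min(1,|J_{jj}|)$. The diagonal entries are independent of the rest and $\mathbb E\,e^{\pm C\min(1,|J_{11}|)}\to1$. So deleting the diagonal changes (5) by a factor $e^{o(N)}$.

Now change the laws of the pairs from $\nu_N$ to $\nu'_N$, one pair at a time. Freeze all entries except $w=(J_{ji},J_{ij})$. The product in (5) is then a positive constant times

$$g(w)=\kappa\big(v_j,h+w_1x(v_i)\big)\,\kappa\big(v_i,h'+w_2x(v_j)\big),$$

for some $h,h'\in E$. All these functions lie in one bounded subset of $C_b^3(\mathbb R^2)$ and have a common positive lower bound. Lemma 3.1 gives

$$\int g\,d\nu_N=\big(1+o(1/N)\big)\int g\,d\nu'_N$$

uniformly in $g$. This estimate survives integration over the frozen entries. There are fewer than $N^2$ pairs, so the total factor is $e^{o(N)}$. □

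### 3.3. Proof of the large deviations principle

Let $\Pi$ now be a finite exchangeable measure on $\mathbb R^2$, of mass $|\Pi|$. For each ordered pair $(j,i)$, including $i=j$, take an independent Poisson process of marks $w\in\mathbb R^2$ with intensity $\Pi/(2N)$. Each resulting *edge* $(j,i,w)$ adds $w_1$ to $J_{ji}$ and $w_2$ to $J_{ij}$. These *Poisson couplings* satisfy our assumptions, and $\nu_N^{*N}$ is exactly the compound Poisson law $\mathrm{CP}(\Pi)$.

**Proposition 3.7.** *For Poisson couplings with finitely supported $\Pi$, the sequence $p_N^{\boldsymbol\varepsilon}(\Phi)$ converges.*

*Proof.* Fix $v\in\mathcal V^N$, and let $n_a$ be the number of neurons of type $a$, that is, with $v_j=a$. The *class* of an edge $(j,i,w)$ is $(v_j,v_i,w)$. There are finitely many classes. For $c=(a,a',w)$, put $q_c=\Pi(\{w\})/2$.

The numbers $m_c$ of edges in the different classes are independent Poisson variables with means $q_cn_an_{a'}/N$. Given these numbers, all endpoints are independent and uniform among the neurons of the required type.

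Let $\ell_j(c,1)$ and $\ell_j(c,2)$ count the edges of class $c$ whose first, respectively second, endpoint is $j$. Then $h_j=h(\ell_j)$, where

$$h(\ell)=\sum_{c=(a,a',w)}\big(\ell(c,1)\,w_1x(a')+\ell(c,2)\,w_2x(a)\big).$$

Call $(v,\ell)$ *admissible for $(n,m)$* if $v$ has type counts $n$, every endpoint counted by $\ell$ has the required type, and $\sum_j\ell_j(c,1)=\sum_j\ell_j(c,2)=m_c$ for all $c$. Multiply one Poisson and two multinomial probabilities for each class. The powers of $n_an_{a'}$ cancel, and the probability of an admissible $\ell$ is

$$e^{-N|\Pi|/2}\prod_c\Big(\frac{q_c}N\Big)^{m_c}m_c!\ \prod_j\frac1{\ell_j!},$$

where $\ell_j!$ is the product of the factorials of the coordinates of $\ell_j$. Define

$$A(n,m)=\sum_{(v,\ell)\text{ admissible for }(n,m)}\ \prod_j\frac{\kappa(v_j,h(\ell_j))}{\ell_j!}.$$

Concatenating two arrays shows that

$$A(n+n',m+m')\ge A(n,m)A(n',m'). \tag{6}$$

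Write $|n|$ and $|m|$ for the sums of the coordinates. By (5),

$$\mathbb E\,e^{N\Phi(\hat\mu_N^{\boldsymbol\varepsilon})}=e^{-N|\Pi|/2}\sum_{|n|=N}\sum_me^{N\Phi(n/N)}A(n,m)\prod_c\Big(\frac{q_c}N\Big)^{m_c}m_c!\,.$$

The terms with $|m|>N^2$ are superexponentially negligible, since the number of edges is Poisson with mean $N|\Pi|/2$. Polynomially many terms remain. We also have $(k/e)^k\le k!\le e(k+1)(k/e)^k$. Hence

$$p_N^{\boldsymbol\varepsilon}(\Phi)=-\frac{|\Pi|}2+b_N+o(1),\qquad b_N=\frac1N\sup_{|n|=N,\,m}\log B(n,m),$$

where

$$B(n,m)=e^{|n|\Phi(n/|n|)}A(n,m)\prod_c\Big(\frac{q_cm_c}{e|n|}\Big)^{m_c}.$$

The lower bound on $k!$ gives $b_N\le\sup|\Phi|+|\Pi|/2$.

Fix $(n,m)$ with $|n|=N_0$, and a type $a$. Write $N=kN_0+r$ with $0\le r<N_0$. Take $k$ copies of $(n,m)$ and add $r$ isolated neurons of type $a$. By (6) and the continuity of $\Phi$,

$$B(kn+r1_a,km)\ge e^{-o(N)}\,\kappa(a,0)^r\,(kN_0/N)^{k|m|}\,B(n,m)^k .$$

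The two middle factors are bounded below as $N\to\infty$. Thus $\liminf_Nb_N\ge b_{N_0}$ for every $N_0$, and $b_N$ converges to its supremum. □

*Proof of Theorem 2.1.* Lemma 3.1 with $g(w)=e^{i\theta\cdot w}$ gives $\mathrm{CP}(N\nu_N)\to\Lambda$. By discretizing, we find finitely supported exchangeable measures $\Pi_n$ with $\mathrm{CP}(\Pi_n)\to\Lambda$.

Fix $\boldsymbol\varepsilon$ and $\Phi$. Let $a_{n,N}$ be the value of $p_N^{\boldsymbol\varepsilon}(\Phi)$ for the Poisson couplings built from $\Pi_n$, and let $a_n=\lim_Na_{n,N}$. The sequence $a_n$ is bounded, so we may assume that it converges. Choose $n(N)\to\infty$ so slowly that

$$a_{n(N),N}-a_{n(N)}\to0\quad\text{and}\quad|\Pi_{n(N)}|/N\to0 .$$

The Poisson couplings built at size $N$ from $\Pi_{n(N)}$ have a negligible diagonal and satisfy (S) with limit $\Lambda$. For them, $p_N^{\boldsymbol\varepsilon}(\Phi)$ converges. By Proposition 3.6, it converges to the same limit $p^{\boldsymbol\varepsilon}(\Phi)$ for all couplings with limit $\Lambda$. Lemma 3.5 now shows that

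$$p(\Phi):=\lim_Np_N(\Phi)=\lim_{|\boldsymbol\varepsilon|\to0}p^{\boldsymbol\varepsilon}(\Phi) \tag{7}$$

exists and depends on the couplings only through $\Lambda$.

We use Bryc's theorem in the following form ([14], Theorems 4.4.2 and 4.4.10). On a Polish space, exponential tightness and the existence of $p(\Phi)$ for all bounded Lipschitz $\Phi$ imply a large deviations principle with a good rate function $H$, and $p(\Phi)=\sup(\Phi-H)$. Exponential tightness was proved in Lemma 3.3.

Any nonnegative lower semicontinuous $H$ with $p(\Phi)=\sup(\Phi-H)$ for all such $\Phi$ satisfies

$$H(\mu)=-\lim_{R\to\infty}p\big(-R\,d(\cdot,\mu)\big). \tag{8}$$

So $H$ also depends on the couplings only through $\Lambda$. □

### 3.4. The minimum of the rate function

*Proof of Theorem 2.2.* The function $H$ is good and has infimum $0$, so it has a zero. Suppose that it has two zeros $\mu,\mu'$ with $d(\mu,\mu')=3\delta>0$.

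The randomness consists of $N$ independent blocks

$$\omega_k=\big(\xi_k,\ J_{kk},\ (J_{ki},J_{ik})_{i<k}\big).$$

Take $M=1$. Let $\alpha$ be given by Lemma 3.4 for $\delta$, and let $\alpha'\le\alpha/3$ be given by Lemma 3.2 for the bound $\alpha/3$. Let $\Omega_N$ be the intersection of the two corresponding events.

Suppose that $\omega,\omega'\in\Omega_N$ differ only on a set $S$ of at most $\alpha'N$ blocks. For $j\notin S$ and $x\in[-1,1]^N$, we have $\xi'_j=\xi_j$ and

$$\big((J'-J)x\big)_j=\big((J'^+-J^+)(x1_S)\big)_j .$$

Since $\|x1_S\|\le\alpha'$, it follows that

$$\|(J'-J)x+\xi'(t)-\xi(t)\|\le\alpha'+2\alpha/3\le\alpha .$$

The trajectory of $\omega'$ is thus an $\alpha$-trajectory for $\omega$. The two empirical measures are within distance $\delta$.

Consequently the events $\Omega_N\cap\{d(\hat\mu_N,\mu)<\delta\}$ and $\Omega_N\cap\{d(\hat\mu_N,\mu')<\delta\}$ are at Hamming distance more than $\alpha'N$. Apply the bounded differences inequality [20] to the Hamming distance from the first event. It shows that one of the two has probability at most $e^{-\alpha'^2N/2}$. But both have probability $e^{-o(N)}$, by the lower bound of Theorem 2.1. This contradiction proves uniqueness.

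Since $H$ is good, its infimum over $\{d(\cdot,Q)\ge\delta\}$ is positive, which gives the exponential bound. Almost sure convergence follows by Borel–Cantelli. The neurons are exchangeable, so the convergence of $\hat\mu_N$ implies propagation of chaos ([25], Proposition 2.2). □

## 4. Explicit rate functions and mean-field equations

### 4.1. Asymmetric couplings

Assume $\Lambda=\lambda\otimes\lambda$ and put $\tilde H(\mu)=I(\mu|L(\mu))$. By Section 3, we may take all $N^2$ couplings independent, with characteristic function $e^{\psi/N}$.

Let $v\in\mathcal V^N$ have empirical measure $\zeta$. The fields $h_j$ in (5) are then independent copies of $G^\zeta$, so

$$\mathbb P(V=v)=\prod_j\big(L(\zeta)k^{\boldsymbol\varepsilon}\big)(v_j).$$

The weights of $L(\zeta)k^{\boldsymbol\varepsilon}$ are positive and continuous in $\zeta$. Counting the arrays $v$ of each type gives

$$p^{\boldsymbol\varepsilon}(\Phi)=\max_\zeta\big\{\Phi(\zeta)-I(\zeta\,|\,L(\zeta)k^{\boldsymbol\varepsilon})\big\}, \tag{9}$$

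where $\zeta$ runs over the probabilities on $\mathcal V$. Two lemmas allow us to pass to the limit.

**Lemma 4.1.** *Let $k_n=k^{\boldsymbol\varepsilon_n}$ with $|\boldsymbol\varepsilon_n|\to0$, or let every $k_n$ be the identity kernel. Suppose that $\zeta_n\in\mathcal M$ and that $I(\zeta_n|L(\zeta_n)k_n)$ is bounded. Then, along a subsequence, $\zeta_n$ converges to some $\mu$ with*

$$\tilde H(\mu)\le\liminf I(\zeta_n\,|\,L(\zeta_n)k_n).$$

*In particular, $\tilde H$ has compact level sets.*

*Proof.* Since $f$ is bounded, the characteristic functions of the vectors $G^\zeta$ are equicontinuous at $0$. These vectors are therefore tight. Along a subsequence, $G^{\zeta_n}$ converges in law to some $G$. Then $L(\zeta_n)k_n$ converges to the law $P$ of $\xi+G$, with $\xi$ independent of $G$.

The inequality $\zeta(B)\log(1+1/P'(B))\le I(\zeta|P')+\log2$ shows that $(\zeta_n)$ is tight. Extract further so that $\zeta_n\to\mu$. Relative entropy is jointly lower semicontinuous, so

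$$I(\mu|P)\le\liminf I(\zeta_n|L(\zeta_n)k_n)<\infty .$$

In particular $\mu\ll P$. If $f$ has jumps, the marginals of $P$ are atomless by (F). In both cases of (F), the map $x$ is thus continuous $\mu$-almost everywhere. Hence $G$ has the law of $G^\mu$, and $P=L(\mu)$. □

The opposite bound is more delicate. Without noise, a small change of $\mu$ can make $L(\mu)$ singular with respect to its former value. We use causality, and discretize each time much more finely than the next one.

**Lemma 4.2.** *If $\tilde H(\mu)<\infty$ and $\delta>0$, there is $\boldsymbol\varepsilon$ with $|\boldsymbol\varepsilon|\le\delta$ such that $\zeta=\mu k^{\boldsymbol\varepsilon}$ satisfies*

$$I(\zeta\,|\,L(\zeta)k^{\boldsymbol\varepsilon})\le\tilde H(\mu)+\delta .$$

*Proof.* Let $\varphi=d\mu/dL(\mu)$, and let $(u,a)$ have law $\mu(du)k^{\boldsymbol\varepsilon}(u,a)$. Take $(G,G')$ independent of $\xi\sim\rho$, with

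$$\mathbb E\,e^{i\theta\cdot G+i\theta'\cdot G'}=\exp\mathbb E\,\psi\big(\theta\cdot x(u)+\theta'\cdot x(a)\big).$$

Then $U=\xi+G$ has law $L(\mu)$, $U'=\xi+G'$ has law $L(\zeta)$, and $U_0=U'_0$. Let $P$ be the law of $(U,U')$. Consider the two probabilities

$$\varphi(U)P(dU,dU')\,k^{\boldsymbol\varepsilon}(U,\cdot)\qquad\text{and}\qquad P(dU,dU')\,k^{\boldsymbol\varepsilon}(U',\cdot).$$

Their last marginals are $\zeta$ and $L(\zeta)k^{\boldsymbol\varepsilon}$. Relative entropy decreases on taking marginals. Moreover $|\log k_\varepsilon(z,\cdot)-\log k_\varepsilon(z',\cdot)|\le C(\varepsilon)\min(1,|z-z'|)$. Hence

$$I(\zeta\,|\,L(\zeta)k^{\boldsymbol\varepsilon})\le\tilde H(\mu)+\sum_{t=1}^TC(\varepsilon_t)\,\mathbb E\big[\varphi(U)\min(1,|U_t-U'_t|)\big]. \tag{10}$$

The variable $U_t-U'_t$ has characteristic function

$$\theta\mapsto\exp\mathbb E\,\psi\big(\theta(f(u_{t-1})-f(a_{t-1}))\big),$$

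which depends on $\boldsymbol\varepsilon$ only through $\varepsilon_{t-1}$. Since $\mu\ll L(\mu)$, the function $f$ is almost surely continuous at $u_{t-1}$. So $U_t-U'_t\to0$ in probability as $\varepsilon_{t-1}\to0$. The integrable variable $\varphi(U)$ has a fixed law. The $t$-th expectation in (10) therefore tends to $0$ with $\varepsilon_{t-1}$, uniformly in the other parameters.

Choose $\varepsilon_T\le\delta$. Then choose $\varepsilon_{T-1},\dots,\varepsilon_0\le\delta$ in this order, so that each term of the sum is at most $\delta/T$. □

*Proof of Theorem 2.3.* The maximizers in (9) have entropy term at most $2\sup|\Phi|$. Lemma 4.1 and (7) give $p(\Phi)\le\sup(\Phi-\tilde H)$. Lemma 4.2 gives the reverse inequality, since $\mu k^{\boldsymbol\varepsilon}\to\mu$ as $|\boldsymbol\varepsilon|\to0$. As $\tilde H$ is lower semicontinuous, (8) yields $H=\tilde H$.

The zeros of $H$ are then the fixed points of $L$. The marginal of $L(\mu)$ up to time $t$ depends only on the marginal of $\mu$ up to time $t-1$, and at time $0$ it does not depend on $\mu$. So $L^{T+1}$ is constant, and its value is $Q$. □

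### 4.2. Reciprocal couplings with a Gaussian limit

*Proof of Theorem 2.4.* By Theorem 2.1, we may take $J_{ji}=b/N+\gamma W_{ji}$, where $\gamma>0$ and $W$ is centered Gaussian with

$$\mathbb E\,W_{ij}W_{kl}=(\delta_{ik}\delta_{jl}+\eta\,\delta_{il}\delta_{jk})/N .$$

The law of $W$ is invariant under orthogonal conjugation.

*Step 1: conditioning.* Let $N>T$, and write $\langle\cdot\rangle$ for the average over the neurons. Let $e_1,e_2,\dots$ be obtained from the vectors $x_t=f(u(t-1))$ by the Gram–Schmidt procedure for this average. Put $y_t=We_t$ and $\Gamma_{st}=\langle e_sy_t\rangle$. As long as the $x_t$ are linearly independent,

$$u(t)=\xi(t)+b\langle x_t\rangle+\gamma\sum_{s\le t}\langle x_te_s\rangle\,y_s . \tag{11}$$

Given $\xi,y_1,\dots,y_{t-1}$, the vectors $e_1,\dots,e_t$ are known. In an orthogonal basis that begins with them, this conditioning reveals the first $t-1$ columns of $W$. In column $t$, only the entries $(s,t)$ with $s<t$ are correlated with revealed entries, namely with $(t,s)$. We may therefore generate the process by

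$$\Gamma_{st}=\eta\,\Gamma_{ts}+\sqrt{1-\eta^2}\,Z_{st}\quad(s<t),\qquad\Gamma_{tt}=\sqrt{1+\eta}\,Z_{tt}, \tag{12}$$

$$y_t=y_t^\circ+\sum_{s\le t}B_{st}e_s,\qquad B_{st}=\Gamma_{st}-\langle e_sy_t^\circ\rangle . \tag{13}$$

Here the $y^\circ_t$ are standard Gaussian vectors of $\mathbb R^N$ and the $(Z_{st})_{s\le t}$ are $\mathcal N(0,1/N)$. All are independent of each other and of $\xi$.

*Step 2: contraction.* Let $\pi_N^\circ$ be the empirical measure of $(\xi,y^\circ)$ over the neurons, and let $P=\rho\otimes\mathcal N(0,I_T)$. We use the topology of weak convergence together with convergence of the mean of $|y^\circ|$. Sanov's theorem holds in this topology because $|y^\circ|$ has all exponential moments [27]. So $(\pi_N^\circ,Z)$ satisfies a large deviations principle with good rate function $I(\pi^\circ|P)+|Z|^2/2$.

The recursion (11)–(13) makes sense for any $(\pi^\circ,Z)$, with $\langle\cdot\rangle$ the expectation under $\pi^\circ$, provided no Gram–Schmidt residual vanishes. Call $\Psi(\pi^\circ,Z)$ the resulting law of $u$. Each coefficient is the integral of a function that is continuous in $(\xi,y^\circ)$ and in the earlier coefficients, with at most linear growth in $y^\circ$. By induction, the domain of $\Psi$ is open and $\Psi$ is continuous.

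This domain contains every pair with $\pi^\circ\ll P$. Indeed $x_1\ne0$ almost surely. Suppose that $e_1,\dots,e_t$ are defined. They do not depend on the variable $y_t^\circ$, whereas $x_{t+1}$ is strictly increasing in it because $\langle x_te_t\rangle>0$. So $x_{t+1}$ agrees with a given linear combination of them only on a $P$-null set.

The complement of the domain is closed and has infinite rate, so it is superexponentially unlikely. On the domain, $\hat\mu_N=\Psi(\pi_N^\circ,Z)$. The contraction principle gives

$$H(\mu)=\inf\big\{I(\pi^\circ|P)+|Z|^2/2:\ \Psi(\pi^\circ,Z)=\mu\big\}.$$

*Step 3: change of variables.* Let $\pi$ be the law of $(\xi,y)$. At fixed $\xi$, the map $y^\circ\mapsto y$ shifts each coordinate by a bounded function of the earlier ones. It is thus a bijection that preserves Lebesgue measure. Since the $e_s$ are orthonormal,

$$I(\pi^\circ|P)=I(\pi|P)+\tfrac12\big\langle|y^\circ|^2-|y|^2\big\rangle=I(\pi|P)+\sum_{s\le t}\big(\tfrac12B_{st}^2-B_{st}\Gamma_{st}\big).$$

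Conversely, start from any $\pi$ with $I(\pi|P)<\infty$. Equation (11) defines $u$, $e$ and $\Gamma$, and no residual vanishes, by the argument of Step 2. Take any $(B_{st})_{s\le t}$ and any $Z$ solving (12), and put $y_t^\circ=y_t-\sum_{s\le t}B_{st}e_s$. By induction on $t$, the recursion started from $(\pi^\circ,Z)$ returns $\pi$.

We may therefore minimize over $B$ and $Z$ at fixed $\pi$. The best choice of $B$ is $B_{st}=\Gamma_{st}$, and the result is

$$I(\pi|P)-\frac12\sum_{s\le t}\Gamma_{st}^2+\sum_{s<t}\frac{(\Gamma_{st}-\eta\Gamma_{ts})^2}{2(1-\eta^2)}+\sum_t\frac{\Gamma_{tt}^2}{2(1+\eta)} .$$

Expanding the squares, this equals

$$I(\pi|P)-\frac{|\Gamma|^2}2+\frac{|\Gamma+\Gamma^{\mathsf T}|^2}{8(1+\eta)}+\frac{|\Gamma-\Gamma^{\mathsf T}|^2}{8(1-\eta)},$$

including for $\eta=\pm1$ with our conventions.

If $u$ has law $\mu$, then $C=(\langle x_te_s\rangle)_{t,s}$ is invertible and is the Cholesky factor of $K$. In particular $H(\mu)=\infty$ when $K$ is singular. Otherwise, $G=Cy$ puts the present laws $\pi$ in bijection with those of the theorem. This substitution preserves the entropy term. It conjugates $\Gamma$ by the orthogonal matrix $K^{-1/2}C$, which preserves the other terms. □

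The rate vanishes for $\pi^\circ=P$ and $Z=0$. The mean-field equations are therefore (11) together with

$$y_t=y_t^\circ+\eta\sum_{s<t}\langle e_ty_s\rangle\,e_s ,$$

where the $y_t^\circ$ are independent standard Gaussian variables. The last sum is the retarded self-interaction known from the physics literature [16].

## 5. Appendix: about the conditions (S) and (F)

*Proof of Theorem 2.5(a).* Every exchangeable infinitely divisible $\Lambda$ arises in (S): take $\nu_N=\Lambda^{*1/N}$ and a zero diagonal. Let $\Lambda_n\to\Lambda$. Choose an increasing sequence $N_n$ such that the network built in this way from $\Lambda_n$ satisfies $\mathbb E\,d(\hat\mu_N,Q_{\Lambda_n})\le1/n$ for $N\ge N_n$. Use this network for $N_n\le N<N_{n+1}$. The resulting couplings satisfy (S) with limit $\Lambda$, so $\mathbb E\,d(\hat\mu_N,Q_\Lambda)\to0$. Hence $Q_{\Lambda_n}\to Q_\Lambda$. □

This gives a description of $Q_\Lambda$ in general. For Poisson couplings, the neighbourhood of depth $T$ of a neuron converges in total variation to that of the root of a Galton–Watson tree. The tree has Poisson offspring of mean $|\Pi|$ and independent edge marks of law $\Pi/|\Pi|$. So $Q_{\mathrm{CP}(\Pi)}$ is the law of the root trajectory for the dynamics (1) on this tree. By (a), every $Q_\Lambda$ is a limit of such laws.

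*Proof of Theorem 2.5(b).* We recover $\Lambda$ from the laws $Q_\Lambda$, and may take a zero diagonal. The choice $f=1$, $\rho=\delta_0$ gives the marginal $\lambda$.

Next let $f$ be smooth and compactly supported, with $f(0)=0$ and $f(a)=1$ for some $a$. Let $\xi_j(1)=\xi_j(2)=0$, and let $\xi_j(0)$ equal $a$ with probability $q$ and $0$ otherwise. On the event $u_1(0)=a$,

$$u_1(2)=\sum_{i\ge2}J_{1i}f(J_{i1}+h_i),\qquad h_i=\sum_{k\ge2}J_{ik}f(\xi_k(0)).$$

The $h_i$ are independent of the pairs $(J_{1i},J_{i1})$. Apply Theorem 2.2 to the network without neuron $1$. The empirical law of the $h_i$ converges in probability to the limit law $\lambda_q$ of $h_2$, whose characteristic function is $e^{q\psi}$.

Lemma 3.1 applies to the family $g_h(w)=e^{i\theta w_1f(w_2+h)}$, $h\in\mathbb R$. The map $h\mapsto\mathcal A_\Lambda g_h$ is bounded and continuous. Conditioning on the $h_i$, we obtain

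$$\mathbb E_Q\big[e^{i\theta u_2}\,\big|\,u_0=a\big]=\exp\int\mathcal A_\Lambda g_h\ \lambda_q(dh).$$

The exponent is continuous in $\theta$ and vanishes at $\theta=0$, so $Q$ determines it. Let $q\to0$, and rescale $f$ and $\theta$. We recover $\mathcal A_\Lambda e^{i\theta w_1f(w_2)}$ for every $\theta$ and every smooth compactly supported $f$ with $f(0)=0$.

Let $f$ tend boundedly to the indicator of a compact interval $B\not\ni0$, with supports staying away from $0$. This gives $\int_{w_2\in B}(e^{i\theta w_1}-1)\,d\Pi$. The mass $\Pi(\mathbb R\times B)$ is known from $\lambda$, so we know the Fourier transform of $\Pi(\cdot\times B)$. Thus $\Pi$ is determined on $\{w_2\ne0\}$, and everywhere by exchangeability.

A function $f$ equal to the identity near $0$ now gives $\Sigma_{12}$. Finally, $\lambda$ and $\Pi$ give $\Sigma_{11}$, $\Sigma_{22}$ and $\beta$. □

*Proof of Theorem 2.5(c).* With $f=1$ and $\rho=\delta_0$, the hypothesis shows that the row sums converge in law. Both marginals of $\nu_N^{*N}$ then converge, so this sequence is tight. Each limit point $\Lambda$ is exchangeable and infinitely divisible. Theorem 2.2 applies along the corresponding subsequence, since the missing sizes can be filled in with $\Lambda^{*1/N}$. All limit points therefore give the same laws $Q_\Lambda$, and by (b) they coincide. □

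The following couplings satisfy (S).

1. Independent couplings with mean $b/N$ and variance $\gamma^2/N$ that satisfy Lindeberg's condition. This includes all the couplings of [21], and diluted networks with diverging mean degree under this normalization.
2. Couplings $b/N+\gamma w_{ji}/\sqrt N$, where $(w_{ji},w_{ij})$ has a fixed centered exchangeable law with unit variances and correlation $\eta$. Here $\Lambda$ is the law in Theorem 2.4.
3. Couplings $N^{-1/\alpha}w_{ji}$ with $0<\alpha<2$, where $w_{ji}$ has an even law and $\mathbb P(|w_{ji}|>s)\sim s^{-\alpha}$. The matrix may have independent entries or be symmetric.
4. Erdős–Rényi graphs of fixed mean degree, with any fixed exchangeable law for the two weights of an edge.
5. Independent sums of such matrices, for instance a dense weak background plus a few strong reciprocal connections per neuron. The limit is the convolution of the separate limits.

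Neither restriction in (F) can simply be deleted.

For boundedness, take $f(z)=z$, $\xi_j=(1,0,0)$ and independent $J_{ji}=w_{ji}/\sqrt N$, where $w_{ji}$ has an even law with $\mathbb P(|w_{ji}|>s)=s^{-3}$ for $s\ge1$. With probability of order $N^{-15}$, we have $|w_{12}|>N^5$ while all other $|w_{ji}|$ are at most $N$. Then $|u_j(2)|\ge N^4-N^3-N$ for all $j\ge2$, so exponential convergence fails.

For the absence of atoms, take $f=1_{]0,\infty[}$, $\xi_j=(1,-1,0)$ and constant couplings $N^{-1}\pm N^{-2}$. Both signs give the same $\Lambda$, but $u_j(2)$ tends to $1$ for one sign and to $0$ for the other.

## 6. Conclusion and perspectives

On a fixed time interval and under (F), the averaged large deviations of a network with i.i.d. pairs of couplings are governed by one infinitely divisible law in the plane. The Gaussian tails and the noise assumed in [21] can both be removed, and the two couplings between a pair of neurons may be dependent.

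Several questions remain. For a general $\Lambda$, we know $H$ only through the limits (7) and (8), and a closed formula containing Theorems 2.3 and 2.4 would be of interest. Our stability estimate is not Lipschitz, so it does not pass to continuous time and does not settle the heavy-tailed conjecture of [26]. We also do not treat growing time intervals, or large deviations at fixed couplings.
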